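# An addition law for the spectrum of the sample canonical correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample covariance matrix is a product of a population part and a null part. We ask whether sample canonical correlations decompose in the same way under an alternative of arbitrary rank. For Gaussian data they do, with the product replaced by Möbius addition of matrices. For two groups of unequal dimension, it follows that independence is exactly the least favourable case on Fisher's $z$ scale, in finite samples and for every symmetric norm of the error. The null table of Roy's largest root therefore gives simultaneous confidence intervals for all the canonical correlations. Sampling is also a contraction on this scale. For equal dimensions the contraction fails, and we prove the least favourable property up to a factor of at most $\sqrt2$. For general entries with four moments, we find the sharp asymptotic worst-case error.

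*MSC:* 60B20, 62H10, 62H20. *Keywords:* canonical correlation analysis, block correlation matrix, Möbius addition, majorization.

## 1. Model and Relationship

Canonical correlations measure the dependence between two groups of variables. Their sampling law is well understood when the groups are independent, and is much harder to use otherwise. This paper reduces the second case to the first.

Let $p\le q$ and $n\ge p+q$. Write $\mathcal D_{p,q}$ for the real $p\times q$ matrices of operator norm less than one. For $A\in\mathcal D_{p,q}$, let $s(A)$ be the decreasing vector of singular values and put $\vartheta(A)=\operatorname{artanh}s(A)$. The data are $Y_{q\times n}$ and
$$X_{p\times n}=\Lambda Y+\boldsymbol\Gamma W,\qquad \Lambda\in\mathcal D_{p,q},\quad \boldsymbol\Gamma\boldsymbol\Gamma'=I_p-\Lambda\Lambda', \tag{1}$$
where $W_{p\times n}$ and $Y$ have independent entries with mean 0 and variance 1. With normal entries, (1) covers every centred nonsingular Gaussian population, up to linear changes within the groups. An unknown mean only replaces $n$ by $n-1$.

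The population canonical correlations are $\rho=s(\Lambda)$. The sample ones are
$$l=s(\hat\Lambda),\qquad \hat\Lambda=(XX')^{-1/2}XY'(YY')^{-1/2},$$
and $\hat\Lambda\hat\Lambda'$ is the sample canonical correlation (SCC) matrix. Their Fisher transforms are $\theta=\vartheta(\Lambda)$ and $\hat\theta=\vartheta(\hat\Lambda)$. For normal entries, $\mathbb P_\Lambda$ denotes the law of $l$. Let $\mu_{p,q,n}$ be the law of the $p\times q$ corner of a Haar orthogonal matrix of order $n$. Its singular values have the null law $\mathbb P_0$.

We recall what is known. Fisher [12] introduced the $z$ transform for one correlation, and Bond and Richardson [4] interpreted it in hyperbolic geometry. Constantine [8] expressed $\mathbb P_\Lambda$ as a zonal series. Asymptotic expansions were given by Lawley [18] for fixed dimensions, and by Fujikoshi and Sakurai [13] when one dimension grows.

In proportional dimensions, the null limiting spectral distribution (LSD) is due to Wachter [21] and to Yang and Pan [23]. Finite rank alternatives are treated in [2, 22]. For a fixed number of signals, Bykhovskaya, Gorin and Sodin [7] give asymptotic confidence intervals that remain valid through the phase transition. For arbitrary rank, the Gaussian LSD and the spiked eigenvalues are studied in [1, 14]. Zhang [25] proved that the LSD is universal by passing to the block correlation matrix. These works do not compare the error under an alternative with the null law in finite samples.

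We also start from the block correlation matrix, and take its Cayley transform:
$$B(A)=\begin{pmatrix}I_p&A\\A'&I_q\end{pmatrix},\qquad K(A)=B(A)\,(2I-B(A))^{-1}.$$
As noted in [25], the eigenvalues of $B(A)$ are $1\pm s_i(A)$ and $q-p$ ones. Those of $K(A)$ are therefore $e^{\pm2\vartheta_i(A)}$ and $q-p$ ones. The matrices $K(A)$ are closed under the operation that produces a sample covariance matrix from a white one:
$$K(A)^{1/2}K(Z)K(A)^{1/2}=K(A\oplus Z), \tag{2}$$
where
$$A\oplus Z=(I-AA')^{1/2}(I+ZA')^{-1}(A+Z)(I-A'A)^{-1/2}.$$
This is the classical Möbius addition, which for scalars is $(a+z)/(1+az)$. Our question is whether $l$ is distributed as $s(\Lambda\oplus Z)$ for some $Z$ whose singular values have the null law.

Möbius images of Haar matrices appear as Poisson kernels in Hua's work [15] and in scattering theory [6]. Jarosz, Vidal and Kanzieper [16] obtained hypergeometric densities for the resulting reflection eigenvalues. The averages in Lemma 3 are of this known type, and we claim no novelty for them. What we have not found in the literature is the identification with canonical correlations, the couplings below, and the inequalities they imply.

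Section 2 states the results, and Sections 3–6 prove them in turn. The lemmas are collected in Section 7.

## 2. Main Result

In Theorems 1–3 the entries are normal.

**Theorem 1.** *Let $Z\sim\mu_{p,q+1,n+1}$, and write $[\Lambda,0]\oplus Z=[M_0,m]$, where $m$ is the last column. Then the singular values of*
$$R=(I-mm')^{-1/2}M_0$$
*have law $\mathbb P_\Lambda$.*

**Remark 1.** By Lemma 1(c), $M_0=\Lambda\oplus Z_0$, where $Z_0$ consists of the first $q$ columns of $Z$. Also $R-M_0$ has rank at most one. So the LSD in [25] is the limiting law of the squared singular values of the Möbius sum of $\Lambda$ and a null matrix. For $p=q=1$, Theorem 1 restates Fisher's integral formula [12].

For nonnegative vectors, write $x\prec_w y$ if, for every $k$, the sum of the $k$ largest entries of $x$ is at most that of $y$. Absolute values of vectors are taken entrywise.

**Theorem 2.** *Let $\Lambda,\Lambda^\circ\in\mathcal D_{p,q}$ have Fisher transforms $\theta,\theta^\circ$. Suppose that $p<q$, or that both matrices have rank less than $p$. Let $\Delta$ be the $p\times q$ diagonal matrix with entries $\tanh(\theta_i-\theta_i^\circ)$. Then there is a random $Z\in\mathcal D_{p,q}$ such that*
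$$s(Z)\sim\mathbb P_{\Lambda^\circ},\qquad s(\Delta\oplus Z)\sim\mathbb P_\Lambda. \tag{3}$$
*In particular, the two samples can be coupled so that*
$$|\hat\theta-\hat\theta^\circ|\prec_w|\theta-\theta^\circ|\quad\text{almost surely}. \tag{4}$$
*If $p=q$ and $n\ge2p+2$, there are invertible $\Lambda,\Lambda^\circ$ for which no coupling satisfies (4).*

**Theorem 3.** *Let $\Phi\ge0$ be measurable, with $\Phi(x)\le\Phi(y)$ whenever $x\prec_w y$.*

*(i) If $p<q$, or if $\Lambda$ has rank less than $p$, then*
$$\mathbb E_\Lambda\,\Phi(|\hat\theta-\theta|)\le\mathbb E_0\,\Phi(\hat\theta). \tag{5}$$

*(ii) If $p=q$, then (5) holds for every $\Lambda$ after either of two changes. One may compute the right side in dimensions $(p,p+1,n+1)$. Alternatively, one may multiply it by*
$$\gamma=\left[\frac{\Gamma(\frac{n+1}2)\,\Gamma(\frac{n-p}2)}{\Gamma(\frac n2)\,\Gamma(\frac{n-p+1}2)}\right]^{1/2}\le\left[\frac{n(n-p+1)}{(n-p)^2}\right]^{1/4}\le\sqrt2 .$$

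We have not been able to decide whether (5) holds unchanged for square invertible $\Lambda$.

**Remark 2.** Let $p<q$, and let $r_\alpha$ be the upper $\alpha$-quantile of $l_1$ under independence. Taking $\Phi(x)=1\{\max_i\tanh x_i>r_\alpha\}$ gives, for every $\Lambda$,
$$\mathbb P_\Lambda\left(\frac{l_i-r_\alpha}{1-l_ir_\alpha}\le\rho_i\le\frac{l_i+r_\alpha}{1+l_ir_\alpha}\ \text{ for all }i\right)\ge1-\alpha .$$
Equality holds at $\Lambda=0$, so $r_\alpha$ cannot be lowered. For $p=q$ one may use $r_{\alpha/\gamma}$. For an isolated strong signal in high dimensions these intervals are wider than those of [7]. In return, they hold in finite samples with no condition on rank, multiplicities or gaps.

One may also take $\Phi(x)=\sum_i\varphi(x_i)$ with $\varphi\ge0$ increasing and convex, or the indicator that this sum exceeds a level. The choices $\varphi=\log\cosh$ and $\varphi=\sinh^2$ turn the null tables of Wilks and of Lawley–Hotelling into confidence regions. With (9) below, they also give
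$$\sup_\Lambda\ \mathbb E_\Lambda\sum_{i=1}^p\frac{(l_i-\rho_i)^2}{(1-l_i^2)(1-\rho_i^2)}=\frac{pq}{n-p-q-1}\qquad(p<q,\ n\ge p+q+2).$$

We now drop normality.

**Assumption 1** (dimensions). $p/n\to c_1>0$ and $q/n\to c_2$, with $p\le q$ and $c_1+c_2<1$.

**Assumption 2** (entries). $W$ and $Y$ are independent. Each has i.i.d. entries from a fixed law with mean 0, variance 1 and finite fourth moment.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and put*
$$\tau=\operatorname{artanh}\left(\sqrt{c_1(1-c_2)}+\sqrt{c_2(1-c_1)}\right).$$

*(i) For every $\varepsilon>0$,*
$$\sup_{\Lambda,\boldsymbol\Gamma}\ \mathbb P\Big(\max_{i\le p}|\hat\theta_i-\theta_i|>\tau+\varepsilon\Big)\to0,$$
*and no smaller constant can replace $\tau$.*

*(ii) Let $c_1<c_2$. For a limiting law $H$ of the $\rho_i$, compactly supported in $[0,1)$, let $F_H$ be the limiting law of the $l_i$ from [25]. Let $\mathcal W_r$ be the $L^r$ Wasserstein distance for the metric $|\operatorname{artanh}x-\operatorname{artanh}y|$. Then, for $1\le r\le\infty$,*
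$$\mathcal W_r(F_H,F_{H^\circ})\le\mathcal W_r(H,H^\circ),\qquad \mathcal W_r(F_H,H)\le\mathcal W_r(F_{\delta_0},\delta_0).$$

Part (i) allows $\|\Lambda\|\to1$. It shows that a gap in $\theta$ exceeding $2\tau$ by a fixed amount survives in $\hat\theta$, with the correct number of points on each side.

## 3. The addition law

Let $C_\kappa$ be the zonal polynomials and $(a)_\kappa=\prod_i(a-\frac{i-1}2)_{\kappa_i}$. For positive semidefinite $p\times p$ matrices $S,T$, define
$$F_q(a,b;S,T)=\sum_\kappa\frac{(a)_\kappa(b)_\kappa}{(q/2)_\kappa\,|\kappa|!}\,\frac{C_\kappa(S)\,C_\kappa(T)}{C_\kappa(I_p)},$$
where $\kappa$ runs over partitions with at most $p$ parts. Put $d=\det(I-\Lambda\Lambda')$ and
$$f_a(l)=d^{a/2}F_q\big(\tfrac a2,\tfrac n2;\Lambda\Lambda',\operatorname{diag}(l_i^2)\big).$$
Constantine's theorem ([8]; [20, Theorem 11.3.2]) states that
$$\mathrm d\mathbb P_\Lambda/\mathrm d\mathbb P_0=f_n . \tag{6}$$
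Under $\mathbb P_0$, the variables $x_i=l_i^2$ have density proportional to
$$\prod_i x_i^{(q-p-1)/2}(1-x_i)^{(n-p-q-1)/2}\prod_{i<j}|x_i-x_j|. \tag{7}$$
The law $\mu_{p,q,n}$ has density proportional to $\det(I-ZZ')^{(n-p-q-1)/2}$ [10, Chapter 7].

*Proof of Theorem 1.* Write a point of $\mathcal D_{p,q+1}$ as $M=[NR,m]$, with $N=(I-mm')^{1/2}$. Then $I-MM'=N(I-RR')N$, and the Jacobian is $(\det N)^q$. So under $\mu_{p,q+1,n+1}$ the variables $R$ and $m$ are independent, and $R\sim\mu_{p,q,n}$.

By Lemma 2(a), the density of $[\Lambda,0]\oplus Z$ with respect to $\mu_{p,q+1,n+1}$ is $d^{n/2}\det(I-NR\Lambda')^{-n}$. Average over the singular vectors of $R$, using Lemma 3(a) with $A=N\Lambda$. The density of $s(R)$ with respect to $\mathbb P_0$ is then
$$d^{n/2}\ \mathbb E_m\,F_q\big(\tfrac n2,\tfrac{n+1}2;N\Lambda\Lambda'N,RR'\big), \tag{8}$$
where $m$ has its law under $\mu_{p,q+1,n+1}$.

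Let $S_\nu$ be a white $p\times p$ Wishart matrix with $\nu$ degrees of freedom. Deleting the last column of a $p\times(n+1)$ Gaussian matrix shows that $S_n$ has the law of $S_{n+1}^{1/2}N^2S_{n+1}^{1/2}$, with $N$ independent of $S_{n+1}$. Also $\mathbb E\,C_\kappa(TS_\nu)=2^{|\kappa|}(\nu/2)_\kappa C_\kappa(T)$ [20, Section 7.2]. Since the law of $N$ is orthogonally invariant,
$$\mathbb E\,C_\kappa(N\Lambda\Lambda'N)=C_\kappa(\Lambda\Lambda')\frac{\mathbb E\,C_\kappa(N^2)}{C_\kappa(I_p)}=\frac{(n/2)_\kappa}{((n+1)/2)_\kappa}\,C_\kappa(\Lambda\Lambda').$$
The series in (8) has nonnegative terms, so we may integrate term by term. The result is $f_n$, and (6) completes the proof. ∎

## 4. Coupling of two populations

We prove Theorem 2. For $q=p+1$ we find a coupling among complex symmetric matrices and transfer it to real matrices. We then add variables one at a time. By invariance, $\Lambda$ and $\Lambda^\circ$ may be taken diagonal.

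**Step 1: the Siegel disc.** Let $q=p+1$, and let $\mathcal S_p$ be the set of complex symmetric $p\times p$ matrices of norm less than one. Let $\nu_{p,n}$ be the law on $\mathcal S_p$ with density proportional to $\det(I-VV^*)^{n/2-p-1}$, and take $V\sim\nu_{p,n}$.

In polar coordinates, $V=U\operatorname{diag}(\sqrt{x_i})U^{\mathsf T}$ with $U$ unitary. Lebesgue measure is then proportional to $\prod_{i<j}|x_i-x_j|\,\mathrm dx\,\mathrm dU$ [15, Chapter III]. Comparison with (7) gives $s(V)\sim\mathbb P_0$.

Put $P=\operatorname{diag}(\rho_i)$ and $P^\circ=\operatorname{diag}(\rho_i^\circ)$. By Lemmas 2(b) and 3(b), $s(P\oplus V)$ has density $f_n$ with respect to $\mathbb P_0$. The same argument applies to $P^\circ$. Thus, with a single $V$,
$$s(P\oplus V)\sim\mathbb P_\Lambda,\qquad s(P^\circ\oplus V)\sim\mathbb P_{\Lambda^\circ}.$$

**Step 2: transfer to real matrices.** In a symmetric space of noncompact type, a segment has a vector-valued length in the Weyl chamber. Kapovich, Leeb and Millson [17, Theorems 1.2 and 1.3] proved that the possible side lengths of triangles form a cone which depends only on the spherical Coxeter complex of the space.

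Both $\mathcal S_p=Sp(2p,\mathbb R)/U(p)$ and $\mathcal D_{p,p+1}=SO_0(p,p+1)/(SO(p)\times SO(p+1))$ are such spaces. In each, the real diagonal matrices with entries $\tanh t_i$ form a maximal flat, and the Weyl group acts on $(t_i)$ by all signed permutations. The two spaces therefore have the same triples of side lengths. For real $A$, the map $Z\mapsto A\oplus Z$ is a transvection taking $-A$ to $0$. So the segment between $-A$ and $Z$ has length $\vartheta(A\oplus Z)$, in either orientation.

The triangle $(-P,-P^\circ,V)$ in $\mathcal S_p$ has side lengths $\vartheta(\Delta)$, $\vartheta(P^\circ\oplus V)$ and $\vartheta(P\oplus V)$. Take a triangle with these side lengths in $\mathcal D_{p,p+1}$, and move its first two vertices to $-\Delta$ and $0$. Its third vertex $Z$ satisfies
$$s(Z)=s(P^\circ\oplus V),\qquad s(\Delta\oplus Z)=s(P\oplus V).$$
The map $Z\mapsto(s(Z),s(\Delta\oplus Z))$ is continuous on a $\sigma$-compact space, so it has a Borel section over its image. Hence $Z$ can be chosen measurably in $V$. This proves (3) for $q=p+1$.

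**Step 3: adding an independent variable.** In this step $p$ and $q$ may be in either order, and $n\ge p+q+1$. Append to $Y$ an independent Gaussian row. Given $(X,Y)$, the row space of $Y$ gains a unit vector $e$ that is uniform in its orthogonal complement. The new canonical correlations are the singular values of $[\hat\Lambda,(XX')^{-1/2}Xe]$.

The restriction of $(XX')^{-1/2}X$ to that complement has Gram matrix $I-\hat\Lambda\hat\Lambda'$. So the new column is distributed as $(I-\hat\Lambda\hat\Lambda')^{1/2}u$. Here $u$ is independent of $\hat\Lambda$ and consists of $p$ coordinates of a uniform unit vector in $\mathbb R^{n-q}$. In particular $u$ is rotation invariant and $\|u\|<1$ almost surely.

By rotation invariance, the law of $s([A,(I-AA')^{1/2}u])$ depends only on $s(A)$. This defines one Markov kernel that sends $\mathbb P_\Lambda$ to $\mathbb P_{[\Lambda,0]}$ for every $\Lambda$.

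Suppose $Z$ satisfies (3). Put $M=\Delta\oplus Z$ and $Z^+=[Z,(I-ZZ')^{1/2}u]$, with $u$ independent of $Z$. By Lemma 1(c), and with $D$ as in that lemma,
$$[\Delta,0]\oplus Z^+=[M,(I-MM')^{1/2}Ou],\qquad O=(I-MM')^{-1/2}D^{-1}(I-ZZ')^{1/2}.$$
Lemma 1(a) shows that $O$ is orthogonal. So $Ou$ has the law of $u$ and is independent of $Z$. Both vectors in (3) have thus moved by the same kernel, and $Z^+$ satisfies (3) for $[\Lambda,0]$ and $[\Lambda^\circ,0]$.

Induction gives (3) for all $q>p$. Now let $p=q\ge2$, with both ranks less than $p$. Start from dimensions $(p-1,p)$, transpose using Lemma 1(b), and add one column. The rank-deficient case with $p=q=1$ is trivial. This proves (3), and (4) follows from Lemma 1(d).

**Step 4: failure for equal dimensions.** Let $P_y$ be the projection onto the row space of $Y$, and put $X_0=\boldsymbol\Gamma^{-1}X$. Then
$$\sum_i\sinh^2\hat\theta_i=\operatorname{Tr}\big[X_0P_yX_0'\,(W(I-P_y)W')^{-1}\big].$$
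The inverted matrix is white Wishart with $n-q$ degrees of freedom and is independent of $X_0P_yX_0'$. For $n\ge p+q+2$ this gives the classical formula
$$\mathbb E_\Lambda\sum_i\sinh^2\hat\theta_i=\frac{n\sum_i\sinh^2\theta_i+pq}{n-p-q-1}. \tag{9}$$
If $p=q$ and every $\theta_i$ equals $t$, it follows that
$$e^{-2t}\,\mathbb E\sum_i\cosh2\hat\theta_i=\frac{p}{n-2p-1}\Big(\frac n2+\frac n2e^{-4t}-e^{-2t}\Big).$$
Since $\cosh2(x+\delta)\le e^{2\delta}\cosh2x$ for $\delta\ge0$, property (4) would make this function of $t$ nonincreasing. But it is strictly increasing when $e^{2t}>n$. ∎

## 5. Comparison with the null law

We prove Theorem 3. For (i), take $\Lambda^\circ=0$ in Theorem 2. Lemma 1(d) gives $|\vartheta(\Delta\oplus Z)-\theta|\prec_w\vartheta(Z)$, and (5) follows. From now on $p=q$.

**One extra variable.** Use the notation of Theorem 1, and put $M=[M_0,m]$. The definition of $\oplus$ gives
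$$M=[\Lambda,0]\oplus Z=[0,m]\oplus[R,0].$$
Let $g_\Lambda,g_Z,h,g_R$ be the values of $K(\cdot)^{1/2}$ at $[\Lambda,0]$, $Z$, $[0,m]$ and $[R,0]$. By (2),
$$K(M)=g_\Lambda g_Z^2g_\Lambda=hg_R^2h .$$
Conjugation by $E=\operatorname{diag}(I_p,-I_q,1)$ fixes $h$ and inverts $g_\Lambda$ and $g_R$. With $\tilde g=Eg_Z^{-1}E$, we obtain
$$hg_R^4h^{-1}=K(M)\,E\,K(M)^{-1}E=g_\Lambda g_Z^2g_\Lambda^2\tilde g^2g_\Lambda .$$
Comparing eigenvalues gives $s(g_R^2)=s(g_Z\,g_\Lambda^2\,\tilde g)$.

Use the notation $x^\sharp$ from the proof of Lemma 1. Both $g_Z$ and $\tilde g$ have logarithmic singular values $\vartheta(Z)^\sharp$. Two applications of (13) show that $2\vartheta(R)^\sharp-2\theta^\sharp$ is a sum of two vectors, each majorized by $\vartheta(Z)^\sharp$. Hence $|\vartheta(R)-\theta|\prec_w\vartheta(Z)$. By Theorem 1, this is the first assertion of (ii).

**The factor $\gamma$.** Now let $Z\sim\mu_{p,p,n}$ and $M=\Lambda\oplus Z$. By Lemmas 2(a) and 3(a), $s(M)$ has density $f_{n-1}$ with respect to $\mathbb P_0$.

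Next, reweight the law of $Z$ by $w(Z)=\det(I+Z\Lambda')>0$. Changing the signs of rows of $Z$ preserves both $\mu_{p,p,n}$ and $s(Z)$. Averaging over these signs removes every nonempty principal minor from the expansion of $w$. Therefore $\mathbb E[w\mid s(Z)]=1$. The reweighted law is thus a probability law under which $s(Z)$ still has law $\mathbb P_0$.

By Lemma 1(a), $w=d/\det(I-M\Lambda')$. So $M$ now has density $d^{(n+1)/2}\det(I-M\Lambda')^{-n}$ with respect to $\mu_{p,p,n}$, and $s(M)$ has density $f_{n+1}$ by Lemma 3(a). Applying Lemma 1(d) under each of the two laws gives
$$\mathbb E_0\big[f_{n\pm1}\,\Phi(|\hat\theta-\theta|)\big]\le\mathbb E_0\,\Phi(\hat\theta), \tag{10}$$
where $\theta=\vartheta(\Lambda)$ is held fixed.

Write $(a)_\kappa=\prod_{i\le p}\Gamma(a+\kappa_i-\frac{i-1}2)/\Gamma(a-\frac{i-1}2)$. Apply log-convexity of $\Gamma$ to the numerators. The denominators telescope, and we get
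$$\big(\tfrac n2\big)_\kappa\le\gamma\,\Big[\big(\tfrac{n-1}2\big)_\kappa\big(\tfrac{n+1}2\big)_\kappa\Big]^{1/2}.$$
The arithmetic–geometric mean inequality, applied term by term, yields $f_n\le\frac\gamma2(f_{n-1}+f_{n+1})$. With (6) and (10) this proves the second assertion. The bound on $\gamma$ follows from $n\ge2p$ and Wendel's inequality $x(x+\frac12)^{-1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le x^{1/2}$. ∎

## 6. General underlying distribution

We prove Theorem 4. Put $\Xi=n^{-1/2}\binom WY$. Let $G$ and $G_1$ be matrices of the same size with i.i.d. $N(0,1/n)$ entries, independent of each other and of $\Xi$. Set $a=(1-\sqrt{c_1+c_2})/2$, and let $\mathcal G$ be the set of $(p+q)\times n$ matrices with all singular values in $[a,3]$. Two Gaussian facts are needed.

- For fixed $\varepsilon>0$, the singular values of $G$ lie within $\sqrt{c_1+c_2}+\varepsilon$ of 1, except with exponentially small probability [9].
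- For fixed $\varepsilon>0$ and $k$, we have $\mathbb P_0(\hat\theta_1>\tau+\varepsilon)=O(n^{-k})$ [2, Theorem 1.5].

Adding variables can only increase $\hat\theta_1$. So the second fact, applied in dimensions $(p,q+1,n)$, holds uniformly in dimensions $(p',q,n)$ with $p'\le p$.

Let $A$ be a $(p'+q)\times(p+q)$ matrix of full row rank, and put $J=\operatorname{diag}(I_{p'},-I_q)$. For $T$ of full row rank, let $S=ATT'A'$. Define $\mathcal X(T)$ as the multiset of roots $x$ of
$$\det(S-e^{2x}JSJ)=0 .$$
Since $JBJ=2I-B$, these roots are plus and minus the transformed canonical correlations of the data $AT$, together with $q-p'$ zeros.

**Step 1: truncation.** For $T_1,T_2\in\mathcal G$ and any $v$, we have $\|v'T_2\|\le(1+\|T_1-T_2\|/a)\|v'T_1\|$, and likewise with the indices exchanged. The min–max principle for the quotient $v'Sv/v'JSJv$ gives, whatever $A$ is,
$$\max_i|\hat\theta_i(T_1)-\hat\theta_i(T_2)|\le2\|T_1-T_2\|/a. \tag{11}$$

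Fix $\delta<a/2$. Truncate the entries of $W$ and $Y$ at a large constant, centre them and rescale them to variance one. Call the resulting matrix $\tilde\Xi$. The differences of the entries are centred, with finite fourth moment and variance as small as we wish. The norm theorem of Yin, Bai and Krishnaiah [24], applied to each block, gives $\|\Xi-\tilde\Xi\|\le\delta$ with probability tending to one.

Apply Lemma 4 to $T\mapsto\begin{pmatrix}0&T\\T'&I\end{pmatrix}$, whose eigenvalues are $\frac12\big(1\pm\sqrt{1+4s_j(T)^2}\big)$ and 1. It shows that the singular values of $\tilde\Xi$ lie in $[3a/2,5/2]$ with probability tending to one. Both $\Xi$ and $\tilde\Xi$ then lie in $\mathcal G$. By (11), it suffices to treat bounded entries, for which $\mathbb P(\Xi\in\mathcal G)\to1$.

**Step 2: counting roots.** Let $N_t(T)$ be the number of points of $\mathcal X(T)$ above $t$. Suppose that, with probability at least $1-n^{-3}$, we have $N_t(G)=k$ and $\operatorname{dist}(t,\mathcal X(G))\ge\varepsilon$. We claim that, uniformly in $A$, $t$ and $k$,
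$$\mathbb P\big(N_t(\Xi)\ne k,\ \Xi\in\mathcal G\big)=O(n^{-3}). \tag{12}$$

Put $Q=AA'+e^{2t}JAA'J$, $A_1=Q^{-1/2}A$ and $A_2=e^tQ^{-1/2}JA$. Then $A_1A_1'+A_2A_2'=I$. Hence
$$L(T)=\begin{pmatrix}0&A_1T&A_2T\\T'A_1'&-I_n&0\\T'A_2'&0&I_n\end{pmatrix}$$
is 1-Lipschitz in $T$ for the operator norm. Let $S_\pm=A_1TT'A_1'\pm A_2TT'A_2'$.

Take $T\in\mathcal G$. Then $S_+\ge a^2I$, and $S_+^{-1/2}S_-S_+^{-1/2}$ has eigenvalues $\tanh(x-t)$ for $x\in\mathcal X(T)$. Block elimination makes $L(T)$ congruent to $\operatorname{diag}(S_-,-I_n,I_n)$, through a matrix whose norm and inverse norm are at most 4. Consequently $L(T)$ has $n+N_t(T)$ positive eigenvalues. If also $\operatorname{dist}(t,\mathcal X(T))\ge\varepsilon$, then
$$s_{\min}(L(T))\ge a^2\tanh(\varepsilon)/16=:3\eta .$$

Let $\Xi_\phi=\Xi\cos\phi+G_1\sin\phi$ for $0\le\phi\le\pi/2$. Conditionally on $G_1$, Lemma 4 compares $L(\Xi_\phi)$ with $L(G\cos\phi+G_1\sin\phi)$. Unconditionally, the latter has the law of $L(G)$. So for each $\phi$, we have $s_{\min}(L(\Xi_\phi))\ge2\eta$ except with probability $O(n^{-3})$.

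Use this on a grid of mesh at most $\eta/6$. When $\Xi,G_1\in\mathcal G$, the path $\phi\mapsto L(\Xi_\phi)$ is 6-Lipschitz, so it is invertible for all $\phi$. Its inertia is then constant, and $N_t(\Xi)=N_t(G_1)$. This proves (12).

**Step 3: each index.** Rotate $X$ by the left singular vectors of $\Lambda$. Any subset of its rows, together with $Y$, is then a model of the above form. Its population canonical correlations are the corresponding $\rho_j$. For Gaussian data, Theorem 3 and the null tail bound show that all errors in such a model are at most $\tau+\varepsilon$, with probability at least $1-n^{-3}$ for large $n$.

Apply (12) to rows $i,\dots,p$, with $t=\theta_i+\tau+2\varepsilon$ and $k=0$. By interlacing, the largest root of this model is at least $\hat\theta_i$. So $\hat\theta_i\le\theta_i+\tau+2\varepsilon$.

If $t=\theta_i-\tau-2\varepsilon\ge\varepsilon$, apply (12) to rows $1,\dots,i$, with $k=i$. The $i$th largest root of this model is at most $\hat\theta_i$, so $\hat\theta_i>t$. If instead $t<\varepsilon$, then trivially $\hat\theta_i\ge0>\theta_i-\tau-3\varepsilon$.

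A union bound over these at most $2p$ models proves the convergence in (i). At $\Lambda=0$, the limiting law of the $l_i$ has right edge $\tanh\tau$ [21, 23]. So $\tau$ cannot be lowered.

**Step 4: the LSD.** By [25, Theorem 2], the empirical law of the $l_i$ converges to $F_H$, which does not depend on the laws of the entries. We may therefore use normal entries, and take $\rho_i$ and $\rho_i^\circ$ to be quantiles of $H$ and $H^\circ$.

For $r<\infty$, the distance $\mathcal W_r$ between two empirical laws is the normalized $\ell^r$ distance between their ordered Fisher transforms. So (4) and the coupling used for (5) give both inequalities for the empirical laws. The left sides are lower semicontinuous under weak convergence. The right sides converge in probability, because $\theta_1$ and $\theta_1^\circ$ are bounded, and under the null $\hat\theta_1\le\tau+1$ with probability tending to one. Passing to an almost surely convergent subsequence proves (ii) for $r<\infty$. Finally let $r\to\infty$. ∎

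## 7. Some Lemmas

**Lemma 1.** *Let $A,Z\in\mathcal D_{p,q}$, with $p$ and $q$ in either order. Put $M=A\oplus Z$ and $D=(I+ZA')(I-AA')^{-1/2}$.*

*(a) $D(I-MM')D'=I-ZZ'$, so $M\in\mathcal D_{p,q}$. Also $Z=(-A)\oplus M$ and $D^{-1}=(I-MA')(I-AA')^{-1/2}$.*

*(b) Identity (2) holds, and $M'=A'\oplus Z'$.*

*(c) If $[Z,v]\in\mathcal D_{p,q+1}$, then $[A,0]\oplus[Z,v]=[M,D^{-1}v]$.*

*(d) $|\vartheta(M)-\vartheta(A)|\prec_w\vartheta(Z)$ and $|\vartheta(M)-\vartheta(Z)|\prec_w\vartheta(A)$.*

*Proof.* Put $J=\operatorname{diag}(I_p,-I_q)$ and $g(A)=K(A)^{1/2}$. The singular value decomposition gives
$$g(A)=\operatorname{diag}\big((I-AA')^{-1/2},(I-A'A)^{-1/2}\big)B(A),$$
together with $g(A)Jg(A)=J$ and $g(-A)=g(A)^{-1}$. Direct multiplication gives
$$[I,Z]\,g(A)=D\,[I,M].$$
Taking $J$-Gram matrices of both sides gives the first identity in (a). Multiplying by $g(-A)$ gives the other two. Part (c) follows from $g([A,0])=\operatorname{diag}(g(A),1)$.

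For (b), note that
$$K(Z)+J=g(Z)(I+J)g(Z)=2\,[I,Z]'(I-ZZ')^{-1}[I,Z].$$
By (a), multiplying on both sides by $g(A)$ turns this into $K(M)+J$. That is (2). Exchanging the two blocks in (2) gives the rule for transposes, since $K$ is injective.

For (d), we use the Gelfand–Naimark theorem [3, Theorem III.4.5]. For invertible $S$ and $T$, in the sense of ordinary majorization,
$$\log s(ST)-\log s(T)\prec\log s(S),\qquad \log s(ST)-\log s(S)\prec\log s(T). \tag{13}$$
For a decreasing nonnegative vector $x$, let $x^\sharp=(x_1,x_2,\dots,0,\dots,0,\dots,-x_2,-x_1)$. Then $\log s(g(A))=\vartheta(A)^\sharp$, and (2) gives $\log s(g(Z)g(A))=\vartheta(M)^\sharp$. For $k\le\min(p,q)$, the $k$ largest entries of $x^\sharp-y^\sharp$ are the $k$ largest entries of $|x-y|$. So (13) gives (d). ∎

**Lemma 2.** *(a) If $Z\sim\mu_{p,q,n}$, then $M=A\oplus Z$ has density*
$$\det(I-AA')^{(n-1)/2}\det(I-MA')^{-(n-1)}$$
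*with respect to $\mu_{p,q,n}$.*

*(b) If $V\sim\nu_{p,n}$ and $P\in\mathcal S_p$ is real diagonal, then $M=P\oplus V$ has density*
$$\det(I-P^2)^{n/2}\,|\det(I-MP)|^{-n}$$
*with respect to $\nu_{p,n}$.*

*Proof.* Differentiating $DM=(A+Z)(I-A'A)^{-1/2}$ gives
$$\mathrm dM=D^{-1}\,\mathrm dZ\,(I-A'A)^{-1/2}(I-A'M).$$
By Lemma 1(a), $\det D=\det(I-AA')^{1/2}/\det(I-MA')$. So the Jacobian of $Z\mapsto M$ is $(\det D)^{-(p+q)}$. Also $\det(I-ZZ')=(\det D)^2\det(I-MM')$. The density ratio is therefore $(\det D)^{(n-p-q-1)+(p+q)}$, which proves (a).

For (b), Lemma 1(a) holds for complex $Z$ by the same proof, with adjoints in place of transposes. The rule for transposes is a rational identity in $Z$, so it shows that $M$ is symmetric. Here $\mathrm dM=D^{-1}\,\mathrm dV\,(D^{-1})^{\mathsf T}$, with real Jacobian $|\det D|^{-2(p+1)}$. The density ratio is $|\det D|^n$. ∎

**Lemma 3.** *(a) Let $A,R\in\mathcal D_{p,q}$ with $p\le q$, and let $\nu$ be a positive integer. For independent Haar matrices $U\in O(p)$ and $V\in O(q)$,*
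$$\mathbb E\det(I-URVA')^{-\nu}=F_q\big(\tfrac\nu2,\tfrac{\nu+1}2;AA',RR'\big).$$

*(b) For real diagonal $P,R\in\mathcal S_p$ and Haar $U\in U(p)$,*
$$\mathbb E\,|\det(I-URU^{\mathsf T}P)|^{-n}=F_{p+1}\big(\tfrac n2,\tfrac n2;P^2,R^2\big).$$

*Proof.* Let $\chi_\lambda$ be the Schur function of the eigenvalues of a matrix, and let $h(\lambda)$ be the product of the hook lengths. With $k=|\kappa|$, the following formulas are standard [19, Sections I.3 and VII.2–3]:
$$\chi_{2\kappa}(I_\nu)=\frac{4^k(\frac\nu2)_\kappa(\frac{\nu+1}2)_\kappa}{h(2\kappa)},\qquad C_\kappa(I_q)=\frac{4^k\,k!\,(\frac q2)_\kappa}{h(2\kappa)}. \tag{14}$$
Moreover, $\mathbb E\,\chi_\lambda(TV)$ equals $C_\kappa(T'T)/C_\kappa(I_q)$ if $\lambda=2\kappa$, and vanishes if $\lambda$ has an odd part.

For (a), put $T=A'UR$ and expand by the Cauchy identity:
$$\det(I-URVA')^{-\nu}=\det(I-TV)^{-\nu}=\sum_\lambda\chi_\lambda(I_\nu)\chi_\lambda(TV).$$
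The series converges uniformly in $U$ and $V$. Average over $V$, and then over $U$, using
$$\mathbb E\,C_\kappa(AA'URR'U')=C_\kappa(AA')C_\kappa(RR')/C_\kappa(I_p).$$
Formula (14) identifies the coefficients.

For (b), we use the Faraut–Korányi expansion [11]. The polynomials on complex symmetric matrices split into inequivalent irreducible $U(p)$-modules, indexed by $\kappa$, of dimension $\chi_{2\kappa}(I_p)$. Their reproducing kernels $E_\kappa$ for the Fischer inner product satisfy
$$E_\kappa(Z,Z)=\frac{C_\kappa(ZZ^*)}{k!},\qquad \det(I-Z_1Z_2^*)^{-a}=\sum_\kappa(a)_\kappa E_\kappa(Z_1,Z_2),$$
with locally uniform convergence on $\mathcal S_p\times\mathcal S_p$. By Schur orthogonality, the expectation in (b) equals
$$\sum_\kappa\big(\tfrac n2\big)_\kappa^2\,\frac{E_\kappa(R,R)\,E_\kappa(P,P)}{\chi_{2\kappa}(I_p)} .$$
Finally, (14) gives $\chi_{2\kappa}(I_p)=(\frac{p+1}2)_\kappa C_\kappa(I_p)/k!$. ∎

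**Lemma 4.** *Let $\Xi$ be a $(p+q)\times n$ matrix with independent centred entries of variance $1/n$, bounded by $b/\sqrt n$. Let $L$ be an affine map into the real symmetric matrices of order at most $3n$, which is 1-Lipschitz for the operator norm. For $\eta>0$ and $n\ge n_0(b,\eta)$, the spectra of $L(\Xi)$ and $L(G)$ are within Hausdorff distance $\eta$ with probability at least $1-3n^{-3}$.*

*Proof.* We use the spectrum universality theorem of Brailovskaya and van Handel [5, Section 2.2.1]. Let $H$ be a self-adjoint matrix of order $m$, equal to a constant plus a sum of independent centred matrices of norm at most $r$. Put
$$\sigma^2=\|\mathbb E(H-\mathbb EH)^2\|,\qquad \sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(H-\mathbb EH)w\rangle|^2 .$$
The theorem compares $H$ with the Gaussian matrix of the same mean and covariance. With probability at least $1-me^{-u}$, their spectra are within Hausdorff distance
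$$C\big(\sigma_*u^{1/2}+r^{1/3}\sigma^{2/3}u^{2/3}+ru\big),$$
where $C$ is universal.

For $H=L(\Xi)$, the Lipschitz property gives $r\le b/\sqrt n$ and $\sigma_*\le2/\sqrt n$. Since $\sigma$ depends only on the covariance, $\sigma^2\le\mathbb E\|G\|^2=O(1)$. Take $u=4\log n$. ∎
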